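# The Exact Complexity Exponent of Riemannian Non-monotone Line-search Methods on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian non-monotone line-search methods are known to reach an ε-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations. We show that the same methods, unmodified, obey a better bound when the cost function is smooth and the iterates stay in a compact set. For a cost of class $C^r$ on a manifold of dimension $n$, with $r\ge3$ and $n\ge2$, the worst-case exponent is exactly $\min\{2,\,1+(n-2)/(r-1)\}$. In particular, $\varepsilon^{-1-o(1)}$ iterations suffice for every $C^\infty$ cost on a compact manifold, with no convexity or Łojasiewicz assumption. The result covers all gradient-related directions and both the max-type and the averaged rules. Arbitrary non-monotone terms contribute one further term, of optimal order. The lower bound holds on every compact manifold and for every retraction.

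**Keywords:** Riemannian optimization; Non-monotone line search; Worst-case complexity; Near-critical values; Lower bounds.

## 1. Introduction

Consider the problem

$$\min_{x\in M}F(x),\tag{1.1}$$

where $M$ is a smooth Riemannian manifold without boundary, of dimension $n\ge2$, and $F:M\to\mathbb R$ is continuously differentiable with Riemannian gradient $\nabla_MF$. A point $x$ is ε-stationary if $\|\nabla_MF(x)\|_x\le\varepsilon$. In many instances of (1.1), such as eigenvalue problems and independent component analysis, $M$ is compact and $F$ has derivatives of all orders [1]. We ask how many iterations a non-monotone line-search method needs in this situation.

In Euclidean space, the bound $\mathcal O(\varepsilon^{-2})$ was proved by Cartis, Sampaio and Toint [2] for the max-type rule of [3]. Grapiglia and Sachs [4, 5] treated a framework with general non-monotone terms $\nu_k$, which includes the averaged rule of [6]; see also [7]. On manifolds, Boumal, Absil and Cartis [8] obtained the same order for monotone gradient descent. Our starting point is the work of Oviedo [9], who extended the framework of [5] to manifolds. The main theorem of [9] guarantees an ε-stationary point among the first $K$ iterates when

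$$K\ge\frac{2(F(x_0)-F_{low})}{\kappa_c\,\varepsilon^{2}}\qquad\text{and}\qquad\frac1K\sum_{k=0}^{K-1}\nu_k\le\frac{\kappa_c\,\varepsilon^2}{2},\tag{1.2}$$

where $F_{low}$ is a lower bound for $F$ and $\kappa_c>0$ is a constant. The exponent 2 persists in recent work on Riemannian gradient-related methods [10]. For steepest descent it is essentially sharp when the iterates may be unbounded [11, 12].

Several refinements are known. Gratton, Sim and Toint [13] obtain $o(\varepsilon^{-2})$ for steepest descent on a fixed function, which leaves the exponent unchanged. Faster rates hold under definability or a Kurdyka–Łojasiewicz inequality: see Josz [14] for the gradient method, and Kanzow and Lehmann [15] for the averaged rule on submanifolds. A $C^\infty$ function need not have either property. One can also change the algorithm. With a Lipschitz Hessian, the exponent $7/4$ is attained by acceleration on manifolds [16] and by specially designed step-sizes in Euclidean space [17, 18]. In fixed dimension there are also subdivision methods, such as the second-order method of [19].

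In this paper we keep the algorithm of [9]. We assume that $F\in C^r$ with $r\ge3$ and that the iterates stay in a compact set, and we put

$$p=1+\frac{n-2}{r-1}.\tag{1.3}$$

Our results are the following.

- The factor $\varepsilon^{-2}$ in the first condition of (1.2) can be replaced by $C\varepsilon^{-\min\{p,2\}}$, up to logarithms if $n=2$ or $r=3$. The second condition is retained up to a constant, and disappears for the max-type and averaged rules (Theorem 1 and Corollary 1).
- If the Hessian has nullity at most $m$ at the critical points, where $1\le m\le n-1$, then $p$ can be replaced by $1+(m-1)/(r-1)$, whatever the dimension (Corollary 2).
- These exponents cannot be lowered (Theorem 2).

To our knowledge, these are the first bounds for this family with an exponent below 2 that require only smoothness and bounded iterates.

The exponent (1.3) does not follow from the sufficient decrease inequality behind (1.2). The gradient method with constant step-size satisfies that inequality and can be slower by a power of ε (Remark 1). We exploit the fact that the algorithm enlarges its trial step after each iteration. Progress can then remain slow only where the gradient is small *and* the Hessian is large, and such points lie near a hypersurface. We count them and combine the count with Yomdin's estimate for near-critical values [20, 21]. The lower bound adapts Whitney's example [22] and adds a zigzag in a transversal variable, in the spirit of [12].

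Our constants depend on the dimension. Logarithmic gaps between the upper and lower bounds remain in some borderline cases, and the lower bounds concern this family of methods only.

Section 2 recalls the algorithm. Sections 3 and 4 contain the upper and lower bounds. Section 5 deals with global convergence, and Section 6 concludes.

## 2. Non-monotone line-search algorithm

A retraction is a smooth map $R$ from an open neighbourhood of the zero section of $TM$ to $M$, with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. At iteration $k$, the map $R_{x_k}$ is available on the closed ball of radius $\varphi_k\in(0,\infty]$. As in [9], we suppose that $\varphi:=\inf_k\varphi_k>0$.

**Algorithm 1** (from [9]). Given $x_0\in M$, $\alpha_0>0$ and $\delta,c_1\in(0,1)$, repeat for $k=0,1,\dots$:

1. Pick a descent direction $d_k\in T_{x_k}M$.
2. Pick a number $\nu_k\ge0$.
3. Let $l_k$ be the least integer $l\ge0$ for which $t=\alpha_k\delta^l$ satisfies $t\|d_k\|_{x_k}\le\varphi_k$ and
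$$F(R_{x_k}(td_k))\le F(x_k)+\nu_k+c_1t\langle\nabla_MF(x_k),d_k\rangle_{x_k}.\tag{2.1}$$
4. Put $\tau_k=\alpha_k\delta^{l_k}$, $x_{k+1}=R_{x_k}(\tau_kd_k)$ and $\alpha_{k+1}=\tau_k/\delta$.

We write $F_k=F(x_k)$ and $\gamma_k=\|\nabla_MF(x_k)\|_{x_k}$. The method stops if $\gamma_k=0$.

To handle all rules at once, we discount the part of $\nu_k$ that comes from past function values. Fix an integer $N\ge0$ and a number $\theta\in[0,1)$, both used only in the analysis. Let $V_0=F_0$ and

$$\bar F_k=\max_{0\le i\le\min\{k,N\}}F_{k-i},\qquad V_k=\max\{\bar F_k,\ \theta V_{k-1}+(1-\theta)\bar F_k\}\quad(k\ge1).\tag{2.2}$$

Define the *excess* $\mu_k$ and its partial sums by

$$\mu_k=\max\{0,\ F_k+\nu_k-V_k\},\qquad S(k,j)=\sum_{i=k}^{j-1}\mu_i.$$

Since $V_k\ge F_k$, we always have $0\le\mu_k\le\nu_k$. The excess vanishes for the usual rules.

- The monotone rule and the max-type rule [3] with memory $N$ satisfy $F_k+\nu_k\le\bar F_k\le V_k$.
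- The averaged rule [6] takes $F_k+\nu_k=C_k$, where $C_0=F_0$, $C_k=\theta_kC_{k-1}+(1-\theta_k)F_k$ and $0\le\theta_k\le\theta$. This covers the case $\eta_{\max}<1$ of [6]. By (2.1), $F_k\le C_{k-1}$. Hence $C_k\le\theta C_{k-1}+(1-\theta)F_k$, and $C_k\le V_k$ follows by induction.

## 3. Complexity analysis

We use the first four assumptions of [9].

- **A1**: $F\ge F_{low}$ on $M$.
- **A2**: There is $L_g>0$ such that $|F(R_{x_k}(\xi))-F_k-\langle\nabla_MF(x_k),\xi\rangle_{x_k}|\le\frac{L_g}2\|\xi\|_{x_k}^2$ whenever $\|\xi\|_{x_k}\le\varphi_k$.
- **A3**: There are $c_2\in(0,1]$ and $0<c_3<c_4$ such that $\langle\nabla_MF(x_k),d_k\rangle_{x_k}\le-c_2\gamma_k\|d_k\|_{x_k}$ and $c_3\gamma_k\le\|d_k\|_{x_k}\le c_4\gamma_k$ for all $k$.
- **A4**: $\|d_k\|_{x_k}\le D$ for all $k$.

Nothing is assumed about $\{\nu_k\}$. Our additional hypothesis is the following.

- **H1**: $F$ is of class $C^r$ for an integer $r\ge3$, and the iterates lie in a compact set $\Omega\subset M$.

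If $M$ is compact, $R$ is globally defined and $F\in C^r$, then **A3** implies all the other assumptions. When $\mu_k\equiv0$, the iterates stay in $\{F\le F_0\}$, which can serve as $\Omega$ if it is compact.

Fix finitely many parametrizations $\psi:(-2,3)^n\to M$ such that the sets $\psi([0,1]^n)$ cover $\Omega$. Let $B$ bound, on $[-1,2]^n$, all partial derivatives of order at most $r$ of the functions $f=F\circ\psi$. In particular, $|F_k|\le B$ and $|V_k|\le B$. Euclidean and operator norms are denoted by $|\cdot|$.

In this section, $C$ and $c$ are positive constants that may change from line to line. They depend only on $M$, $R$, $\Omega$, the charts, $r$, $B$, $N$, $\theta$, $\varphi$, the parameters of Algorithm 1 and the constants in **A2–A4**.

The first lemma collects standard estimates, in the manner of [2, 5, 9]. Put

$$a=c_1c_2c_3,\qquad\tilde\alpha=\min\Big\{\frac{2(1-c_1)c_2}{c_4L_g},\frac\varphi D\Big\},\qquad\underline\tau=\delta\min\{\alpha_0,\tilde\alpha\},\qquad\kappa=a\underline\tau.$$

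**Lemma 1.** *Let **A2–A4** hold. Then $\tau_j\ge\underline\tau$ and $V_{j+1}\le V_j+\mu_j$ for all $j$. Fix $k$ and let $U_j=V_k+S(k,j)$ for $j\ge k$. Then*

$$F_{j+1}\le U_{j+1}-a\tau_j\gamma_j^2\qquad(j\ge k).\tag{3.1}$$

*Moreover, let $i\ge k+N+1$ and $\Delta\ge0$. If $F_j\le U_j-\Delta$ for $i-N\le j\le i$, then $V_j\le U_j-(1-\theta)\Delta$ for all $j\ge i$.*

*Proof.* By **A3**, $\|d_j\|_{x_j}^2\le(c_4/c_2)|\langle\nabla_MF(x_j),d_j\rangle_{x_j}|$. Together with **A2** and **A4**, this shows that Step 3 accepts every $t\le\tilde\alpha$. Hence either $\tau_j=\alpha_j$ or $\tau_j>\delta\tilde\alpha$, and $\tau_j\ge\underline\tau$ follows by induction. Next, (2.1) and **A3** give

$$F_{j+1}\le F_j+\nu_j-a\tau_j\gamma_j^2\le V_j+\mu_j-a\tau_j\gamma_j^2.\tag{3.2}$$

Thus $\bar F_{j+1}\le V_j+\mu_j$, and so $V_{j+1}\le V_j+\mu_j$. Consequently $U_j-V_j$ is non-negative and non-decreasing, and (3.1) follows from (3.2).

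Under the last hypothesis, $\bar F_i\le U_i-\Delta$ and $V_{i-1}\le U_i$. By (2.2), $U_i-V_i\ge(1-\theta)\Delta$, and this persists for $j\ge i$. □

If $\gamma_k,\dots,\gamma_{k+N}>\varepsilon$, the lemma applies with $\Delta=\kappa\varepsilon^2$ and gives

$$V_{k+N+1}\le V_k+S(k,k+N+1)-(1-\theta)\kappa\varepsilon^2.\tag{3.3}$$

For $N=\theta=0$, summing (3.3) is the argument behind (1.2). We shall show that $V_k$ falls much faster at most levels. The first step is to locate the points where backtracking can occur.

**Lemma 2.** *Let **A2–A4** and **H1** hold, and suppose that $l_i\ge1$ for some $i\in\{j+1,\dots,j+N+1\}$. Write $x_{j+1}=\psi(y)$ with $y\in[0,1]^n$, and put $f=F\circ\psi$, $s=\tau_j\gamma_j$ and $\lambda=|\nabla^2f(y)|+s$. Then*

$$\tau_j\lambda\ge c\qquad\text{and}\qquad|\nabla f(y)|\le C\lambda s.$$

*Proof.* Let $s_*>0$ be a small constant. If $s\ge s_*$, both claims follow from $\lambda\ge s_*$, $\tau_j\ge\underline\tau$ and $|\nabla f|\le C$.

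Assume $s<s_*$. The step $\tau_jd_j$ has norm at most $c_4s$. By compactness of $\Omega$, the point $x_j$ therefore lies in the same chart, within distance $Cs$ of $y$. We identify points and tangent vectors with their coordinates. On $[-\frac12,\frac32]^n$ the Riemannian and Euclidean norms are equivalent, $\langle\nabla_MF(x),\xi\rangle_x=\nabla f(x)\cdot\xi$, and

$$|R_x(\xi)-x-\xi|\le C|\xi|^2\qquad\text{for }|\xi|\le c.\tag{3.4}$$

Let $G=|\nabla f(x_j)|$, which is comparable to $\gamma_j$. Note that $G\le Cs\le C\lambda$, because $\tau_j\ge\underline\tau$. Put $\xi_j=\tau_jd_j$, and $\xi_i=\alpha_id_i$ for $j<i\le j+N+1$. Step 4 gives $\alpha_i\le\delta^{-N-1}\tau_j$ for these $i$. So there is a constant $C'$ such that, for $j\le i\le j+N+1$,

$$x_i\in[-\tfrac12,\tfrac32]^n\ \text{ and }\ |\nabla f(x_i)|\le2G\quad\Longrightarrow\quad|\xi_i|\le C's.$$

For small $s_*$, this conclusion also gives $\|\xi_i\|_{x_i}\le\varphi$ and $|R_{x_i}(\xi_i)-x_i|\le2|\xi_i|$.

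Let $\mathcal B$ be the closed ball with centre $x_j$ and radius $2C'(N+2)s$. It contains $y$, and it lies in $[-\frac12,\frac32]^n$ for small $s_*$. Since the third derivatives of $f$ are bounded, on $\mathcal B$ we have

$$|\nabla^2f|\le C\lambda,\qquad|\nabla f|\le G+C\lambda s\le G(1+C\lambda\tau_j).\tag{3.5}$$

Suppose that $\lambda\tau_j\le c_*$ for a small constant $c_*$. Then $|\nabla f|\le2G$ on $\mathcal B$. Let $j<i\le j+N+1$, and assume that $|x_i-x_j|\le2C'(i-j)s$, which is true for $i=j+1$. Both $x_i$ and $R_{x_i}(\xi_i)$ then belong to $\mathcal B$. Taylor's formula, (3.4), (3.5) and **A3** yield

$$f(R_{x_i}(\xi_i))-f(x_i)-\nabla f(x_i)\cdot\xi_i\le C(G+\lambda)|\xi_i|^2\le C\lambda\tau_j\,|\nabla f(x_i)\cdot\xi_i|.$$

If $Cc_*\le1-c_1$, the first trial step is accepted. Thus $l_i=0$ and $|x_{i+1}-x_j|\le2C'(i+1-j)s$. By induction all these $l_i$ vanish, contrary to the hypothesis.

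Hence $\lambda\tau_j>c_*$. It follows that $G\le Cs/\tau_j\le C\lambda s$, and (3.5) gives the second claim. □

From now on, fix $\varepsilon\in(0,\frac12]$ and put $Q=\lceil\log_2(1/\varepsilon)\rceil$ and $\Delta_q=2^q\varepsilon^2$. Let $0\le q<Q$ and $T=2^q$, so that $T\varepsilon<1$. We define $Z_q$ as the set of values $f(y)$, over all charts and all $y\in[0,1]^n\cap\psi^{-1}(\Omega)$, for which

$$T\Lambda(y)\ge1/\hat C\quad\text{and}\quad|\nabla f(y)|\le\hat C\,T\varepsilon\,\Lambda(y),\qquad\text{where }\Lambda(y)=|\nabla^2f(y)|+T\varepsilon.\tag{3.6}$$

The constant $\hat C$ is fixed in the next proof. We also set $Z_Q=[-B,B]$. Finally, let $b_q=b(q+1)$, where the integer constant $b\ge2N+2$ is so large that

$$\underline\tau\,\delta^{-(b_q-2N-1)}\ge2^q/a\qquad\text{for all }q\ge0.\tag{3.7}$$

Away from $Z_q$, a block of $b_q$ iterations gains as much as (3.3) guarantees for about $2^q$ iterations.

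**Lemma 3.** *Let **A2–A4** and **H1** hold, and let $0\le q<Q$. Suppose that $\gamma_j>\varepsilon$ for $k\le j<k+b_q$, that $S(k,k+b_q)\le\Delta_q$, and that $\operatorname{dist}(V_k,Z_q)>\Delta_q$. Then*

$$V_{k+b_q}\le V_k+S(k,k+b_q)-(1-\theta)\Delta_q.$$

*Proof.* Suppose not. Call an index $j\in[k,k+b_q)$ *tight* if $F_{j+1}>U_{j+1}-\Delta_q$. By Lemma 1, any $N+1$ consecutive indices of this range include a tight one. By (3.1), a tight index satisfies $a\tau_j\gamma_j^2<T\varepsilon^2$, and hence

$$\tau_j<T/a,\qquad\tau_j\gamma_j<T\varepsilon/a.\tag{3.8}$$

Choose a tight index $j'\ge k+b_q-N-1$. If $l_i=0$ for all $i\in[k+N+1,j']$, then Step 4 and (3.7) give $\tau_{j'}=\delta^{-(j'-k-N)}\tau_{k+N}\ge T/a$. This contradicts (3.8), so $l_i\ge1$ for some such $i$.

Now choose a tight index $j\in[i-N-1,i-1]$. Lemma 2 and (3.8) show that the coordinates of $x_{j+1}$ satisfy (3.6), provided that $\hat C$ is a sufficiently large constant. Thus $F_{j+1}\in Z_q$. But

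$$V_k-\Delta_q<F_{j+1}\le U_{j+1}\le V_k+\Delta_q,$$

which contradicts $\operatorname{dist}(V_k,Z_q)>\Delta_q$. □

It remains to show that the sets $Z_q$ are small. We use the following published result.

**Yomdin's lemma** [20, 21]. *Let $P$ be a polynomial of degree at most $d$ on $\mathbb R^n$, let $\mathcal B$ be a ball of radius $\rho$, and let $\eta>0$. Then $\{P(y):y\in\mathcal B,\ |\nabla P(y)|\le\eta\}$ can be covered by $C(n,d)$ intervals of length $\eta\rho$.*

Let $0<\eta\le\eta_0$, where $\eta_0$ is a constant. Put $h=1/\lceil\eta^{-1/(r-1)}\rceil$, so that $h^{r-1}\le\eta\le Ch^{r-1}$. Divide $[0,1]^n$ into $h^{-n}$ closed cubes of side $h$, called *cells*. A cell is *active* if it contains a point where $|\nabla f|\le\eta$. Part (a) below is Yomdin's argument. Part (b) is the estimate that saves one dimension.

**Lemma 4.** *Let **H1** hold, and let $f=F\circ\psi$ for one of the charts.*

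*(a) The values of $f$ at the points of one cell where $|\nabla f|\le\eta$ can be covered by $C$ intervals of length $\eta h$.*

*(b) For every $\lambda>0$, at most $Ch^{1-n}\lambda^{-1/(r-2)}$ active cells contain a point where $|\nabla^2f|\ge\lambda$.*

*Proof.* (a) Let $P$ be the Taylor polynomial of $f$ of degree $r-1$ at the centre of the cell. On the cell, $|f-P|\le C\eta h$ and $|\nabla f-\nabla P|\le C\eta$. Apply Yomdin's lemma to $P$.

(b) For each cell, let $\lambda^*$ be the maximum over the cell of all the $|\partial_i\partial_jf|$. By summing a geometric series, it suffices to prove the bound for the active cells with $\lambda\le\lambda^*<2\lambda$ in which the maximum is attained by a fixed pair $(i,j)$. We may assume $h^{r-2}\le\lambda\le B$, since the bound is trivial otherwise.

Write $u=\partial_if$ and $w=\partial_ju$. On such a cell,

$$|u|\le\eta+C\lambda h\le C''\lambda h$$

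for a constant $C''$. Let $P$ now be the Taylor polynomial of $w$ of degree $r-3$ at the centre of the cell. Then

$$|w-P|\le Ch^{r-2}\le C\lambda,\qquad|\nabla w-\nabla P|\le Ch^{r-3}\le C\lambda/h.$$

Hence $|P|\le C\lambda$ on the cell. Equivalence of norms on polynomials of bounded degree gives, after rescaling, $|\nabla P|\le C\lambda/h$. Therefore $|\nabla w|\le C\lambda/h$. Since $|w|\ge\lambda$ somewhere in the cell, a part of the cell of volume at least $ch^n$ lies in

$$X=\{y\in[0,1]^n:\ |u(y)|\le C''\lambda h,\ |w(y)|\ge\lambda/2\}.$$

To bound the volume of $X$, take a unit segment in $[0,1]^n$ parallel to the $j$-th axis. Split it into at most $C\lambda^{-1/(r-2)}$ pieces, on each of which $w$ is within $\lambda/8$ of a polynomial $\tilde P$ of degree at most $r-3$. In one piece, the set $\{|\tilde P|\ge3\lambda/8\}$ contains all points of $X$ and consists of at most $2r$ intervals. On each of these intervals $|\partial_ju|\ge\lambda/4$, so the points with $|u|\le C''\lambda h$ occupy a length at most $8C''h$.

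By Fubini's theorem, $X$ has volume at most $Ch\lambda^{-1/(r-2)}$. Dividing by $ch^n$ proves (b). □

Let $\mathcal N_q$ be the least number of intervals of length $\Delta_q$ needed to cover $Z_q$.

**Lemma 5.** *Let **H1** hold, and put $\sigma=\min\{n-2,r-3\}/(r-1)$. Then*

$$\mathcal N_q\le C(q+1)\,2^{-\sigma q}\,\varepsilon^{-p}\qquad(0\le q<Q).$$

*Proof.* Fix a chart. Sort the points satisfying (3.6) into classes $\Lambda\le\Lambda(y)<2\Lambda$, where $\Lambda=2^iT\varepsilon$ and $i\ge0$. A non-empty class has $c/T\le\Lambda\le C$, so there are at most $C(q+1)$ such classes. In one class,

$$|\nabla f|\le\eta:=2\hat CT\varepsilon\Lambda,\qquad c\varepsilon\le\eta\le C.$$

We use the cells associated with this $\eta$, and claim that the class meets at most

$$J=\min\{h^{-n},\ Ch^{1-n}\Lambda^{-2/(r-1)}\}$$

of them. If $i\ge1$, then $|\nabla^2f|\ge\Lambda/2$ on the class. The claim follows from Lemma 4(b), because $1/(r-2)\le2/(r-1)$ and $\Lambda\le C$. If $i=0$, then $\eta=2\hat C\Lambda^2$, so $h^{-1}\le C\Lambda^{-2/(r-1)}$ and the claim is trivial.

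By Lemma 4(a), the number of intervals of length $\Delta_q$ needed for the values of $f$ on the class is at most

$$CJ\Big(1+\frac{\eta h}{\Delta_q}\Big)\le Ch^{-n}+C\varepsilon^{-1}h^{2-n}\Lambda^{\frac{r-3}{r-1}}.$$

Since $\eta\ge c\varepsilon$ and $\Lambda\ge\varepsilon$, we have $\varepsilon h^{-2}\le C\varepsilon^{(r-3)/(r-1)}\le C\Lambda^{(r-3)/(r-1)}$. So the first term is at most a constant times the second. Since $T\Lambda\ge c$ and $\Lambda\le C$, the second term is at most

$$C\varepsilon^{-p}(T\Lambda)^{-\frac{n-2}{r-1}}\Lambda^{\frac{r-3}{r-1}}\le C\varepsilon^{-p}(T\Lambda)^{-\sigma}\Lambda^{\sigma}=C\varepsilon^{-p}T^{-\sigma}.$$

Summing over the classes and the charts gives the result. □

We can now state the main theorem. With $p$ as in (1.3), let

$$\mathcal K(\varepsilon)=\begin{cases}\min\{\varepsilon^{-2},\ \varepsilon^{-p}\}&\text{if }n\ge3\text{ and }r\ge4,\\ \min\{\varepsilon^{-2},\ \varepsilon^{-p}\log^3(1/\varepsilon)\}&\text{if }n=2\text{ or }r=3.\end{cases}$$

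**Theorem 1.** *Let **A1–A4** and **H1** hold. There is a constant $C_*$ with the following property. If $\varepsilon\in(0,\frac12]$ and $\|\nabla_MF(x_k)\|_{x_k}>\varepsilon$ for $k_0\le k<k_0+K$, then*

$$K\le C_*\Big(\mathcal K(\varepsilon)+\varepsilon^{-2}\sum_{k=k_0}^{k_0+K-1}\mu_k\Big).\tag{3.9}$$

*Proof.* Summing (3.3) and using $|V_k|\le B$ gives (3.9) with $\varepsilon^{-2}$ in place of $\mathcal K(\varepsilon)$. For the other entry of the minimum, let $E_q=\{v\in\mathbb R:\operatorname{dist}(v,Z_q)\le2\Delta_q\}$, and define the potential

$$\Phi(v)=\int_{-\infty}^v\ \sum_{q=0}^Q\frac{q+1}{\Delta_q}\,\mathbf 1_{E_q}(t)\,dt.$$

It is non-negative and non-decreasing. It is Lipschitz with constant $4\varepsilon^{-2}$, because $\sum_{q\ge0}(q+1)2^{-q}=4$. The set $E_q$ has measure at most $5\Delta_q\mathcal N_q$, and $\mathcal N_Q\le C/\varepsilon$. Lemma 5 therefore gives

$$\sup\Phi\le C\varepsilon^{-p}\sum_{q<Q}(q+1)^22^{-\sigma q}+C\,\frac{Q+1}\varepsilon.\tag{3.10}$$

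If $n\ge3$ and $r\ge4$, then $\sigma>0$ and $p>1$, so the right-hand side is at most $C\varepsilon^{-p}$. In all cases it is at most $C\varepsilon^{-p}\log^3(1/\varepsilon)$.

Let $k_0\le k\le k_0+K-b_Q$. Let $q$ be the least index with $\operatorname{dist}(V_k,Z_q)\le\Delta_q$, which exists because $V_k\in Z_Q$. Put $k'=k+b_{q-1}$ if $q\ge1$, and $k'=k+N+1$ if $q=0$. Then $0<k'-k\le b(q+1)\le b_Q$. With $\beta=(1-\theta)\min\{\frac14,\frac\kappa2\}$, we claim that

$$\beta(q+1)\le\Phi(V_k)-\Phi(V_{k'})+5\varepsilon^{-2}S(k,k').\tag{3.11}$$

Suppose first that $S(k,k')\le\beta\Delta_q$. If $q=0$, we use (3.3). If $q\ge1$, we use Lemma 3 with index $q-1$, which applies by the minimality of $q$ and because $\beta\Delta_q\le\Delta_{q-1}$. In both cases,

$$V_{k'}\le V_k+S(k,k')-2\beta\Delta_q\le V_k-\beta\Delta_q.$$

The interval $[V_k-\beta\Delta_q,V_k]$ lies in $E_q$. Hence $\Phi(V_k)-\Phi(V_{k'})\ge\beta(q+1)$, and (3.11) holds.

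Suppose next that $S(k,k')>\beta\Delta_q$. Then $\varepsilon^{-2}S(k,k')\ge\beta(q+1)$. Also $V_{k'}\le V_k+S(k,k')$, so $\Phi(V_k)-\Phi(V_{k'})\ge-4\varepsilon^{-2}S(k,k')$. Again (3.11) holds.

Starting from $k_0$, pass repeatedly from $k$ to $k'$ until fewer than $b_Q$ indices remain. Adding the inequalities (3.11), we obtain

$$K\le b_Q+\frac b\beta\Big(\sup\Phi+5\varepsilon^{-2}S(k_0,k_0+K)\Big).$$

Since $b_Q\le C\log(1/\varepsilon)$, the theorem follows from (3.10). □

The first corollary restates the theorem in the form (1.2).

**Corollary 1.** *Under the assumptions of Theorem 1, one of $x_0,\dots,x_{K-1}$ is ε-stationary whenever*

$$K\ge5C_*\mathcal K(\varepsilon)\qquad\text{and}\qquad\frac1K\sum_{k=\lfloor K/2\rfloor}^{K-1}\mu_k\le\frac{\varepsilon^2}{5C_*}.$$

*In particular, the numbers of iterations and of function evaluations are:*

*(i) $\mathcal O(\mathcal K(\varepsilon))$ for the monotone, max-type and averaged rules, and hence $\mathcal O(\varepsilon^{-1-s})$ for every $s>0$ if $F\in C^\infty$;*

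*(ii) $\mathcal O(\mathcal K(\varepsilon)+\varepsilon^{-2/s})$ if $\nu_k=\mathcal O(k^{-s})$ for some $s>0$.*

*Proof.* If none of these points is ε-stationary, then (3.9), applied to $\lfloor K/2\rfloor\le k<K$, gives $K/2\le2K/5$. This is impossible. In case (i) the excess vanishes, and $p\to1$ as $r\to\infty$. In case (ii) the displayed average is $\mathcal O(K^{-s})$. Finally, as in [4, 9], the number of trial steps is

$$\sum_{k<K}(l_k+1)=2K+\frac{\log(\alpha_0/\alpha_K)}{\log(1/\delta)}\le2K+C.\qquad\square$$

The dimension drops out of the exponent under the following condition, in which $1\le m\le n-1$.

- **H2**: There is $\omega>0$ such that the Riemannian Hessian of $F$ has at least $n-m$ eigenvalues of modulus at least $\omega$ at every $x\in\Omega$ with $\|\nabla_MF(x)\|_x\le\omega$.

By compactness, **H2** holds whenever the Hessian has nullity at most $m$ at all critical points in $\Omega$.

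**Corollary 2.** *If **H2** also holds, then Theorem 1 and Corollary 1 remain valid with $n$ replaced by $m+1$ in the definitions of $p$ and $\mathcal K$. The constant $C_*$ then also depends on $\omega$.*

*Proof.* The points defining $Z_q$ satisfy $|\nabla f|\le\eta:=CT\varepsilon$. We claim that they meet at most $Ch^{-m}$ of the cells associated with $\eta$. This is trivial if $\eta\ge c$.

Otherwise, at each such point $\nabla^2f$ differs by $\mathcal O(\eta)$ from the matrix of the Riemannian Hessian form. It therefore has a square submatrix of order $n-m$ whose inverse has norm at most $C$. Split the points into $C$ groups of small constant diameter, with the position of this submatrix fixed in each group. Let $\pi$ be the projection onto the $m$ coordinates that do not index its columns. For $y,y'$ in one group, Taylor's formula for $\nabla f$ gives

$$|y-y'|\le C\big(\eta+|\pi(y-y')|+|y-y'|^2\big).$$

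The last term can be absorbed on the left. Since $\eta\le Ch$, the group meets at most $C$ cells above each cell of $[0,1]^m$. This proves the claim.

By Lemma 4(a) and $h\ge c\varepsilon$,

$$\mathcal N_q\le Ch^{-m}(1+h/\varepsilon)\le C\varepsilon^{-1}(T\varepsilon)^{-\frac{m-1}{r-1}}.$$

This implies the bound of Lemma 5 with $m+1$ in place of $n$. The rest of the proof is unchanged. □

## 4. Lower bounds

We now show that the exponents above are exact. The first step is a long lattice path, obtained by opening gaps in Peano's curve as in Whitney's example [22]. In this section, constants are independent of $j$, $h$ and $\varepsilon$.

**Lemma 6.** *Let $m\ge1$ and $r\ge3$. There is a constant $A$ such that, for each $j\ge0$, there is a path $P_0,\dots,P_{J_j}$ with unit steps in $\mathbb Z^m\cap[0,L_j]^m$, from $0$ to $(L_j,\dots,L_j)$, with $J_j\ge3^{mj}$ and*

$$|i-i'|\le A\,|P_i-P_{i'}|^r\qquad\text{for all }i,i'.\tag{4.1}$$

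*Here $L_j\ge3^j$. Moreover, $L_j\le C3^j$ if $m<r$, $L_j\le C(j+1)3^j$ if $m=r$, and $L_j\le C3^{mj/r}$ if $m>r$.*

*Proof.* The $3^m$ unit cubes of $[0,3]^m$ can be ordered, with one main diagonal chosen in each, so that consecutive cubes share a facet and the diagonals form a path from $0$ to $(3,\dots,3)$. This is clear for $m=1$. For larger $m$, run through the three layers with the $(m-1)$-dimensional ordering taken forwards, backwards and forwards. Let the last coordinate alternate between the bottom and the top of the layer. Since $3^{m-1}$ is odd, each layer is left at its top.

For $j=0$, take $L_0=1$ and a monotone path with $J_0=m$. Given the $j$-th path, put $w_j=\lceil3^{mj/r}\rceil$. Replace the unit cubes by cubes of side $L_j$, separated by gaps of width $w_j$. In each cube, place a reflected copy of the $j$-th path joining the ends of its diagonal. Connect consecutive copies by segments of length $w_j$ across the gaps. Then

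$$L_{j+1}=3L_j+2w_j,\qquad3^mJ_j\le J_{j+1}\le3^m(J_j+w_j).$$

These relations give the bounds on $L_j$, and also $3^{mj}\le J_j\le C3^{mj}$.

We check (4.1) for the new path by induction, calling the cubes and the connecting segments *pieces*.

- For two vertices in one cube, (4.1) is the inductive hypothesis. For two vertices in one segment, it holds if $A\ge1$.
- For vertices in consecutive pieces with common vertex $P$, we have $(P_i-P)\cdot(P_{i'}-P)\le0$. Hence $|P_i-P_{i'}|^r\ge|P_i-P|^r+|P-P_{i'}|^r$, and (4.1) holds with the same $A$.
- All pieces are faces of one rectangular grid with spacings $L_j$ and $w_j$. Each grid vertex lies in exactly one cube and in at most one segment. So non-consecutive pieces are disjoint, and their distance is at least $\min\{L_j,w_j\}\ge3^{m(j-1)/r}$. Since $|i-i'|\le C3^{m(j+1)}$, (4.1) holds if $A\ge C3^{2m}$.

Taking also $A\ge m$ covers the case $j=0$. □

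Next we build a function whose gradient iteration follows this path. Put

$$\mathcal L_m(\eta)=\begin{cases}\eta^{-1-\frac{m-1}{r-1}}&\text{if }m<r,\\ \eta^{-2}\log^{-r}(1/\eta)&\text{if }m=r,\\ \eta^{-2}&\text{if }m>r.\end{cases}$$

**Lemma 7.** *Fix $m\ge1$, $r\ge3$ and $\varrho>0$. For small $h>0$ and $\eta=h^{r-1}$, there are $G\in C^\infty(\mathbb R^m)$ and points $y_0,\dots,y_K$ of norm at most $\varrho$, with $K\ge c\mathcal L_m(\eta)$, such that:*

*(a) the derivatives of $G$ of order at most $r$ are bounded by $C$ on $\{|y|\le3\varrho\}$;*

*(b) $y_{k+1}=y_k-\nabla G(y_k)$ and $|\nabla G(y_k)|=\eta(1+\mathcal O(h))$ for $k<K$;*

*(c) $|\nabla^2G|\le Ch$ within distance $h$ of each $y_k$.*

*Proof.* Take the path of Lemma 6 for the largest $j$ with $\sqrt m\,hL_j\le\varrho$, and let $u=h^{r-2}$. Since $L_{j+1}\ge c/h$, we have $J_j\ge ch^{-\min\{m,r\}}$ if $m\ne r$, and $J_j\ge c(h\log(1/h))^{-r}$ if $m=r$. In all cases $J_j/u\ge c\mathcal L_m(\eta)$.

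*The curve.* Round each corner of the path, within distance $\frac14$ of its vertex, by a copy of one fixed smooth convex planar arc. This gives a smooth unit-speed curve $\Gamma:[0,\ell]\to[0,L_j]^m$ with $\ell\ge J_j/2$. Let $s_i$ be the parameter of $P_i$, or of the midpoint of the arc replacing it. Then $\frac12\le s_{i+1}-s_i\le1$.

Edges without a common vertex are at distance at least 1, and only finitely many local shapes occur. Hence $\Gamma((0,\ell))$ has an embedded normal tube of constant radius, on which the parameter $s(y)$ of the foot point has bounded derivatives of orders $1,\dots,r$. For the same reason, there is a smooth function $\chi$ with compact support in the tube and bounded derivatives up to order $r$, which equals 1 near $\Gamma([1,\ell-1])$.

*The function on the tube.* Prolong $\Gamma$ linearly beyond $\ell$, and put

$$v(s)=\frac{\Gamma(s)-\Gamma(s+u)}u=-\int_0^1\Gamma'(s+tu)\,dt,\qquad g(s)=\int_0^sv\cdot\Gamma'.$$

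Then $|v|=1+\mathcal O(u)$, $|g'|\le1$, and the derivatives of $v$ are bounded. On the tube, define

$$G_0(y)=g(s(y))+v(s(y))\cdot\big(y-\Gamma(s(y))\big).$$

Its derivatives of orders $1,\dots,r$ are bounded. Since $g'=v\cdot\Gamma'$, we have $\nabla G_0(\Gamma(s))=v(s)$.

*The extension.* Let $d(y)$ be the distance from $y$ to the set of vertices. Take a Whitney partition of unity $\{\phi_\iota\}$ on the complement of this set [23, Chapter VI]. Each point lies in at most $C$ supports. If $y\in\operatorname{supp}\phi_\iota$, then this support has diameter at most $Cd(y)$, and $|\nabla^k\phi_\iota(y)|\le Cd(y)^{-k}$ for $k\le r$. Let $P_{i(\iota)}$ be a vertex nearest to $\operatorname{supp}\phi_\iota$, and put

$$W=\sum_\iota g(s_{i(\iota)})\,\phi_\iota.$$

If $P_i$ is a vertex nearest to $y\in\operatorname{supp}\phi_\iota$, then $|P_{i(\iota)}-P_i|\le Cd(y)$. So $W$ is constant near each vertex and extends smoothly to $\mathbb R^m$. By (4.1), $|g(s_{i(\iota)})-g(s_i)|\le Cd(y)^r$. Therefore

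$$|W(y)-g(s_i)|\le Cd(y)^r,\qquad|\nabla^kW(y)|\le Cd(y)^{r-k}\quad(1\le k\le r).$$

For $y$ in the tube, choose $i'$ with $|s(y)-s_{i'}|\le1$. Then $|P_i-P_{i'}|\le C$, so (4.1) gives $|s(y)-s_i|\le C$. Hence $|G_0-W|\le C$ on the tube. It follows that $G_1=W+\chi(G_0-W)$ satisfies

$$G_1(0)=0,\qquad|\nabla^kG_1(y)|\le C(1+d(y))^{r-k}\quad(1\le k\le r).$$

Finally, let $G(y)=h^rG_1(y/h)$, $K=\lfloor(\ell-4)/u\rfloor$ and $y_k=h\Gamma(2+ku)$. The last display gives (c). It also gives (a), since $d(y)\le|y|$. Property (b) follows from $\nabla G(y_k)=hu\,v(2+ku)=y_k-y_{k+1}$. □

On $G$ alone, Algorithm 1 would lengthen its steps. We prevent this with a transversal variable.

**Theorem 2.** *Let $M$ be compact, $r\ge3$ and $1\le m\le n-1$. Let $R$ be a retraction defined for all tangent vectors of norm at most $\varphi$, and let $\varphi_k\equiv\varphi$. Fix $\alpha_0>0$, $\delta,c_1,c_2\in(0,1)$ and $0<c_3<1<c_4$. Consider any rule for $\nu_k$ whose excess vanishes for some $N$ and $\theta$ with*

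$$N+\frac\theta{1-\theta}<\frac{(1-c_1)(1-\delta)}{c_1\delta^2}.\tag{4.2}$$

*Then, for all small $\varepsilon$, there are $F\in C^\infty(M)$, a point $x_0$ and directions $d_k$ such that **A1–A4**, **H1** and **H2** hold with $\Omega$ and all constants independent of $\varepsilon$, and*

$$\|\nabla_MF(x_k)\|_{x_k}>\varepsilon\qquad\text{for all }k<c\,\mathcal L_m(\varepsilon).$$

*On a flat torus with $R_x(\xi)=x+\xi$, one can take $d_k=-\nabla_MF(x_k)$.*

Condition (4.2) always holds for the monotone rule. For the customary values $c_1=10^{-4}$ and $\delta=\frac12$, its right-hand side is $19998$.

*Proof.* Put $\tau=\delta\alpha_0$, $\eta=2\tau\varepsilon$ and $N'=N+\theta/(1-\theta)$. For $\zeta>0$, let

$$H(t)=t\big[\zeta^2(t-1+c_1)-(1-c_1)\big].$$

At $\zeta^2=(1-c_1)/c_1$ we have $H(1)=0$, and $H(1/\delta)$ equals the right-hand side of (4.2). Fix a slightly smaller $\zeta$, so that $H(1)<0$ and $H(1/\delta)>N'$.

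Use normal coordinates $(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$ on a ball of small fixed radius $3\varrho$. Let $\Omega$ be the concentric closed ball of radius $2\varrho$. With $G$ from Lemma 7, put

$$f(y,z)=G(y)+|z|^2.$$

Let $F$ be $f/\tau$ multiplied by a fixed smooth cutoff that is supported in the larger ball and equals 1 near $\Omega$. The derivatives of $F$ up to order $r$ are bounded uniformly in $\varepsilon$. This gives **A1**, **A2** and the constant $B$, and it reduces **A4** to **A3**. The term $|z|^2$ gives **H2**.

Let $z_0$ have norm $\zeta\eta/2$, and put $x_k=(y_k,(-1)^kz_0)\in\Omega$. For $k<K$,

$$x_{k+1}=x_k-\nabla f(x_k),\qquad|\nabla f(x_k)|^2=\eta^2(1+\zeta^2+o(1)).$$

Here and below, $o(1)$ is uniform in $k$ as $\varepsilon\to0$. Using the local inverse of the retraction, define

$$d_k=\tau^{-1}R_{x_k}^{-1}(x_{k+1})=-\tau^{-1}\nabla f(x_k)+\mathcal O(\eta^2).$$

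In the flat case the error term vanishes. If $\varrho$ is small, the metric is close to the Euclidean one. Then **A3** holds and $\gamma_k>\varepsilon$ for $k<K$, once $\varepsilon$ is small.

For $t\in\{1,1/\delta\}$, (3.4) gives $R_{x_k}(t\tau d_k)=x_k-t\nabla f(x_k)+\mathcal O(\eta^2)$. Since $\eta=o(h)$, parts (b) and (c) of Lemma 7 yield

$$f(R_{x_k}(t\tau d_k))-f(x_k)=\eta^2\big(-t+\zeta^2(t^2-t)+o(1)\big).\tag{4.3}$$

Consequently,

$$F(R_{x_k}(t\tau d_k))-F_k-c_1t\tau\langle\nabla_MF(x_k),d_k\rangle_{x_k}=\frac{\eta^2}\tau\big(H(t)+o(1)\big).\tag{4.4}$$

By (4.3) with $t=1$, all decrements $F_k-F_{k+1}$ with $k<K$ lie in $(0,e]$, where $e=(1+o(1))\eta^2/\tau$. Since $N'=\theta(N'+1)+(1-\theta)N$, induction in (2.2) gives $V_k-F_k\le N'e$. The excess vanishes, so $0\le\nu_k\le N'e$ as long as the algorithm follows the points $x_k$.

Suppose that it has reached $x_k$ with $\alpha_k=\tau/\delta$, as it has for $k=0$. By (4.4), the trial step $\tau/\delta$ is rejected and the step $\tau$ is accepted, for small $\varepsilon$. The next iterate is $x_{k+1}$, and $\alpha_{k+1}=\tau/\delta$. Thus the algorithm visits $x_0,\dots,x_K$, with $K\ge c\mathcal L_m(\varepsilon)$.

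For $k\ge K$, take $d_k=-\nabla_MF(x_k)$. These later iterates do not affect the count. The requirement $x_k\in\Omega$ is understood here for the counted iterates $k\le K$, which are the only ones used in the proof of Theorem 1. For the whole sequence, **H1** holds with $\Omega=M$. □

With $m=n-1$, Theorems 1 and 2 show that the worst-case exponent is $\min\{p,2\}$ for all $n\ge2$ and $r\ge3$. The two bounds agree up to a constant factor when $n\ge3$, $r\ge4$ and $n\ne r+1$. Smaller values of $m$ show that the exponent in Corollary 2 is exact. The case $n\ge r+2$ shows that the order $\varepsilon^{-2}$ in (1.2) cannot be improved under **A1–A4** alone.

**Remark 1.** The enlargement in Step 4 is essential. Let $n<r$, and apply Lemma 7 with $m=n$ and $\eta=2\varepsilon$. The gradient method with unit step-size passes the monotone test (2.1) along $y_0,\dots,y_K$, yet it needs at least $c\,\varepsilon^{-p-1/(r-1)}$ iterations. So Theorem 1 cannot be deduced from (3.2) and a lower bound on the step-sizes.

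**Remark 2.** The factor $\varepsilon^{-2}$ multiplying the excess in (3.9) is also optimal. On $\mathbb R^n$, take $F(x)=|x|^2/\tau$ with $\tau=\delta\alpha_0$, $d_k=-\nabla F(x_k)$ and $\nu_k\equiv\nu>0$. Choose $x_0$ with $c_1\tau\gamma_0^2=\nu$. At every iteration the step $\tau/\delta$ is rejected and the step $\tau$ is accepted, so $x_{k+1}=-x_k$. Hence $\gamma_k^2=\mu_k/(c_1\tau)$ for all $k$.

## 5. Global convergence

For non-summable terms $\nu_k\to0$, the results of [5, 9] give $\liminf_k\gamma_k=0$. In our setting the whole sequence tends to zero. We use the Morse–Sard theorem [24]: the critical values of a real $C^n$ function on an $n$-dimensional manifold form a null set. This use of it is familiar from stochastic approximation [25].

**Theorem 3.** *Let **A1–A4** and **H1** hold with $r\ge n$, and let $\{x_k\}$ be an infinite sequence generated with $\nu_k\to0$. Then $\{F(x_k)\}$ converges and $\|\nabla_MF(x_k)\|_{x_k}\to0$.*

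*Proof.* Suppose that $\liminf F_k<\limsup F_k$. The values of $F$ at its critical points in $\Omega$ form a compact null set. So some interval $[v,v']$, with $\liminf F_k<v<v'<\limsup F_k$, contains none of them. By compactness, the gradient norm is at least some $\gamma>0$ on $\Omega\cap F^{-1}([v,v'])$.

For large $k$ we have $\nu_k<\min\{v'-v,\kappa\gamma^2\}$. Then (3.2) gives $F_{k+1}\le v'$, both when $F_k<v$ and when $F_k\in[v,v']$. Since $F_k<v$ infinitely often, $\limsup F_k\le v'$, which is a contradiction.

Thus $\{F_k\}$ converges, and $\kappa\gamma_k^2\le F_k-F_{k+1}+\nu_k\to0$. □

## 6. Conclusions

For $C^r$ costs and iterates in a compact set, the worst-case exponent of Riemannian non-monotone line-search methods is $\min\{2,1+(n-2)/(r-1)\}$. It is below the exponent 2 of [9] exactly when $r\ge n$, and it tends to 1 as $r$ grows. The gain needs no change to the algorithm and no knowledge of $r$. General non-monotone terms enter only through their excess over the max-type and averaged rules.

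We have not determined the exact logarithmic factors in the borderline cases $n=2$, $(n,r)=(3,3)$ and $n=r+1$, nor the best dependence of the constants on the dimension.
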